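# The Price of Positive Semi-definiteness in Pairwise Volatility Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators of a $p\times p$ integrated volatility matrix are usually pairwise: each entry is computed from the $n$ noisy prices of two assets. The standard constructions either converge at the rate $n^{-1/4}$ and can have negative eigenvalues, or are positive semi-definite and converge at the rate $n^{-1/5}$. We show that this conflict concerns all pairwise estimators, however nonlinear. If the estimate must always be positive semi-definite, three assets already force the rate $n^{-1/5}$. If positivity and accuracy are required only with probability $1-1/p$, the answer depends on the dimension. In a factor model with identity idiosyncratic volatility, for large $n$ and $p$ with $\log p\le n^{1/8}$, the optimal max-norm rate jumps from $(\log^2p/n)^{1/4}$ for $p\le c\sqrt n$ to $(\log^2p/n)^{1/5}$ for $p\ge C\sqrt n$. In the second regime we determine, up to constants, the trade-off between accuracy and the size of the negative eigenvalues. Without idiosyncratic volatility, the jump is replaced by a gradual loss of order $p^{1/8}$, up to logarithms. The lower bounds hold for constant volatility and Gaussian noise. The main upper bound needs only bounded volatility and four noise moments.

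**Key words and phrases:** Concentration inequality; factor model; minimax lower bound; positive semi-definiteness; pre-averaging

## 1 Introduction

Integrated volatilities can be estimated from $n$ noisy high-frequency prices at the rate $n^{-1/4}$, which is optimal (Gloter and Jacod, 2001). Multi-scale estimators (Zhang, 2006), realized kernels (Barndorff-Nielsen et al., 2008) and pre-averaging (Jacod et al., 2009) all attain it. For many assets, regularization requires a uniform bound on the entries of an initial estimator (Tao et al., 2013). Fan and Kim (2018) applied the Huber loss to pre-averaged returns and obtained

$$\Pr\Big\{\|\hat\Gamma-\Gamma\|_{\max}\le Cn^{-1/4}\sqrt{\log(p\vee n)}\Big\}\ge1-p^{-1}\tag{1.1}$$

with four noise moments. This is the input needed by their version of the principal orthogonal complement thresholding (POET) method of Fan et al. (2013). Shin et al. (2023) treated heavier and heterogeneous tails.

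These estimators are pairwise, and they need not be positive semi-definite (PSD). In their simulations, Fan and Kim (2018) repair this by setting the negative eigenvalues to zero. They also observe that a longer window makes their bias correction unnecessary, at the cost of the rate $n^{-1/5}$. The PSD estimators of Barndorff-Nielsen et al. (2011) and Christensen et al. (2010) have the same slower rate. Other remedies operate on the whole matrix (Boudt et al., 2014; Avella-Medina et al., 2018; Lin et al., 2021), and Hansen (2026) studies the loss of positivity under independent entrywise errors. These works concern particular constructions or error models. They leave open whether a better function of two price records could give both positivity and the optimal rate. We know of no earlier lower bound for this question.

In this paper, we answer it. Let $\delta\le 1/100$ be the failure probability and let $x=\log(1/\delta)\le\sqrt n$. We first show that, for $p\ge3$, an always-PSD pairwise estimator cannot improve on the rate $(x^2/n)^{1/5}$. This remains so if every entry may also use a preassigned quarter of the other assets. We then turn to factor models, with $\delta\le2/p$ and $p\ge C\sqrt n$. There, tolerating negative eigenvalues of size $\xi\le1$ permits an error $\alpha$ precisely when

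$$\alpha^4(\alpha+\xi)\gtrsim x^2/n .$$

Consequently, a pairwise estimator and its eigenvalue-truncated version cannot both satisfy (1.1) when $p\ge C\sqrt n$ and $\log p=o(\sqrt n)$. For $p\le c\sqrt n$ and $x\le n^{1/8}$, positivity with high probability is free, provided that each asset has an independent Brownian component. Finally, we find the rate for exact factor models with Gaussian noise.

The lower bounds rest on one observation. Noise allows the data to have a proper joint law even when the volatility matrix suggested by their pairs is not PSD. Comparing local marginals with a global constraint is the idea of Vorob'ev (1962) and Bell (1964). For large $p$ we hide a negative eigenvalue in a random direction. This device is borrowed from the negatively spiked Wishart model, used for a different purpose by Bandeira et al. (2019), and our moment calculation extends one in Perry et al. (2018). The upper bounds combine pre-averaging with coordinatewise truncation, as in Fan et al. (2021) and Raymaekers and Rousseeuw (2021).

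## 2 The model set-up

We use the driftless model of Fan and Kim (2018). On a filtration $(\mathcal F_t)$, the log-prices satisfy

$$dX(t)=\vartheta^\top(t)\,dW^*_t+\sigma^\top(t)\,dW_t,\qquad \gamma=\vartheta^\top\vartheta+\sigma^\top\sigma,\qquad \Gamma=\int_0^1\gamma(t)\,dt,$$

where $W^*$ and $W$ are independent Brownian motions. We observe

$$Y_i(t_k)=X_i(t_k)+\varepsilon_i(t_k),\qquad t_k=k/n,\quad 0\le k\le n,\quad 1\le i\le p .$$

The noises are centered, mutually independent and independent of $\mathcal F_1$. For each $i$ they are identically distributed with variance $\eta_i$.

**Assumption 1.** For a known constant $\nu\ge6$, we have $\gamma_{ii}(t)\le\nu$ a.s. and $E\varepsilon_i^4(t_k)\le\nu^2$.

All lower bounds are proved in the submodel $P_\Gamma$, in which $X(0)=0$, $\gamma(t)\equiv\Gamma$, and the noises are standard normal.

**Definition 1.** The *record* of asset $i$ is $(Y_i(t_k))_{0\le k\le n}$. A symmetric estimator $\hat\Gamma$ is *$\ell$-local* if each $\hat\Gamma_{ij}$ is a measurable function of the records of $i$, $j$ and at most $\ell$ further assets, fixed in advance for that entry. It is *pairwise* if it is $0$-local. The functions may differ between entries, may depend on $n$, $p$ and $\delta$, and may share auxiliary randomness independent of the data.

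**Remark 1.** The Huber estimator of Fan and Kim (2018), including its data-driven thresholds, is pairwise. Eigenvalue truncation and POET are not.

## 3 Pairwise integrated volatility matrix estimation

For a symmetric $U$, write $U=U_+-U_-$ for the decomposition into positive and negative spectral parts, and put

$$\operatorname{neg}(U)=p^{-1}\operatorname{tr}(U_-).$$

Thus $U\succeq-\xi I$ implies $\operatorname{neg}(U)\le\xi$, and $\operatorname{neg}(U)=0$ means that $U$ is PSD. The norms $\|\cdot\|_{\max}$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the entrywise maximum, spectral and Frobenius norms. Let $\psi_a(z)=\max\{-a,\min(z,a)\}$.

Throughout, $0<\delta\le1/100$ and $x=\log(1/\delta)\le\sqrt n$. Define

$$r_4=\Big(\frac{x^2}{n}\Big)^{1/4},\qquad r_5=\Big(\frac{x^2}{n}\Big)^{1/5},\qquad r(\xi)=\Big\{\frac{x^2}{n(\xi+r_5)}\Big\}^{1/4}.$$

Then $r(0)=r_5$ and $r(1)\asymp r_4$. Constants in lower bounds are universal. Constants in upper bounds may depend on $\nu$.

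Given $m_*\in[x,\sqrt n]$, let $K=\lceil n/m_*\rceil$ and $m=n/K\in[m_*/2,m_*]$. With $g_l=\sin\{\pi l/(2K)\}$, form the pre-averaged returns

$$Z_i(h)=\sqrt m\sum_{l=0}^{2K-1}g_l\{Y_i(t_{hK+l+1})-Y_i(t_{hK+l})\},\qquad 0\le h\le\lfloor m\rfloor-2 .$$

Put $\tau=(m/x)^{1/4}$ and $\zeta=m\sum_{l=1}^{2K}(g_{l-1}-g_l)^2\le5m^2/n$, and define

$$G_{ij}=\frac1m\sum_h\psi_\tau\{Z_i(h)\}\,\psi_\tau\{Z_j(h)\},\qquad \hat\eta_i=\frac1{2n}\sum_{k=0}^{n-1}\big[\psi_\tau\{Y_i(t_{k+1})-Y_i(t_k)\}\big]^2 .$$

The matrix $G$ is PSD. For $\xi\in[0,1]$, choose $m_*=[n\max\{r_5,\xi/(5\nu)\}]^{1/2}$ and cap the bias correction at $\xi$:

$$\hat\Gamma^{\xi}=G-\operatorname{diag}\{\min(\zeta\hat\eta_i,\xi)\}.$$

**Theorem 3.1.** *Under Assumption 1, let $\delta\le2/p$ and $\xi\in[0,1]$. The estimator $\hat\Gamma^\xi$ is pairwise, always satisfies $\hat\Gamma^\xi\succeq-\xi I$, and*

$$\Pr\{\|\hat\Gamma^\xi-\Gamma\|_{\max}\le Cr(\xi)\}\ge1-\delta/4 .$$

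In particular, $\hat\Gamma^0$ is always PSD and has the rate $r_5$. The next theorem shows that this rate cannot be improved. Let $\mathcal S$ consist of the correlation matrices with exactly one correlated pair, whose correlation lies in $[-3/4,-1/2]$.

**Theorem 3.2.** *There is $c>0$ with the following property. Let $p\ge3$ and $\ell\le(p-2)/4$, and let $\hat\Gamma$ be $\ell$-local and almost surely PSD. Then, for some $\Gamma\in\mathcal S$ and some $(i,j)$,*

$$P_\Gamma\{|\hat\Gamma_{ij}-\Gamma_{ij}|>cr_5\}>\delta .$$

**Remark 2.** The matrices in $\mathcal S$ are sparse, and their eigenvalues lie in $[1/4,7/4]$. The loss is therefore not caused by a target near the boundary of the PSD cone.

**Remark 3.** The theorem needs three assets, locality and noise.

- For $p=2$, add a large multiple of $r_4I$ to $\hat\Gamma^1$. Replace the diagonal entries by their positive parts, and clip the remaining entry at their geometric mean. The result is pairwise, always PSD, and has the rate $r_4$.
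- Without locality, the PSD matrix nearest to $\hat\Gamma^1$ in max norm has at most twice the error of $\hat\Gamma^1$ (Avella-Medina et al., 2018).
- Without noise, realized covariance is pairwise and PSD at no cost in rate.

## 4 Large volatility matrix estimation under factor models

Positivity might become cheap if it were required only with high probability. To study this, let $\mathcal G_\lambda$ be the set of matrices $\Gamma=\Theta+\lambda I$ such that $\Theta$ is PSD of rank four, $\max_i\Theta_{ii}\le5$, and the eigenvalues of $\Theta$ satisfy $\bar\lambda_k-\bar\lambda_{k+1}\ge p/10$ for $1\le k\le4$. The class $\mathcal G_1$ satisfies the sparsity condition and Assumption 2(a)–(c) of Fan and Kim (2018), with $\Sigma=I$. The class $\mathcal G_0$ consists of exact factor models.

In this section $\delta\le2/p$ and $p\ge p_0$, where $p_0$ is a universal constant.

**Theorem 4.1.** *There are $c,C_0>0$ with the following property. If $p\ge C_0\sqrt n$ and $\xi\in[0,1]$, then for every pairwise estimator there is $\Gamma\in\mathcal G_1$ such that*

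$$P_\Gamma\big\{\|\hat\Gamma-\Gamma\|_{\max}\le c\,r(\xi),\ \operatorname{neg}(\hat\Gamma)\le\xi\big\}<1-\delta .$$

Theorems 3.1 and 4.1 match for every $\xi$. Since the lower bound involves $\operatorname{neg}(\hat\Gamma)$, it also limits the usual repair, which replaces $\hat\Gamma$ by $\hat\Gamma_+$.

**Corollary 4.1.** *Let $n\to\infty$, $p\ge C_0\sqrt n$ and $\log p=o(\sqrt n)$. Suppose that a pairwise estimator satisfies (1.1) on $\mathcal G_1$ with a fixed constant. Then there is $\xi_0>0$ such that, for all large $n$, some $\Gamma\in\mathcal G_1$ satisfies*

$$P_\Gamma\big\{\operatorname{neg}(\hat\Gamma)>\xi_0,\ \|\hat\Gamma_+-\Gamma\|_{\max}>\xi_0/2\big\}>p^{-1}.$$

**Remark 4.** At the confidence level of (1.1), the repaired estimator thus admits no vanishing error bound. The POET theorem of Fan and Kim (2018) does not need a PSD input and is unaffected. The corollary shows that its hypothesis is lost when the input is repaired in this way.

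For smaller panels we use the following condition.

**Assumption 2.** For a known $\lambda\in(0,1]$, we have $X=X^\circ+\sqrt\lambda\,W^\circ$, where $W^\circ$ is a standard $p$-dimensional $(\mathcal F_t)$-Brownian motion independent of $X^\circ$.

This allows leverage within $X^\circ$. It holds in law, with $\lambda=1$, for every $P_\Gamma$ with $\Gamma\in\mathcal G_1$.

**Theorem 4.2.**

*(a) For some $c>0$, every pairwise estimator satisfies $P_\Gamma\{\|\hat\Gamma-\Gamma\|_{\max}>cr_4\}>\delta$ for some $\Gamma\in\mathcal G_1$.*

*(b) Under Assumptions 1 and 2, there are $c,C,n_0$, depending on $\nu$ and $\lambda$, with the following property. If $n\ge n_0$, $p\le c\sqrt n$ and $x\le n^{1/8}$, then with probability at least $1-\delta$,*

$$\|\hat\Gamma^{\lambda/10}-\Gamma\|_{\max}\le Cr_4\qquad\text{and}\qquad\hat\Gamma^{\lambda/10}\succeq(\lambda/10)I .$$

**Remark 5.** For $x\le n^{1/8}$, the best rate on $\mathcal G_1$ that is compatible with positivity is $r_4$ when $p\le c\sqrt n$, and $r_5$ when $p\ge C_0\sqrt n$. Multiplying the number of assets by a constant changes the exponent of $n$.

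Without idiosyncratic volatility, the loss begins earlier and grows gradually. Put $r_8=(px^3/n^2)^{1/8}$.

**Theorem 4.3.**

*(a) For some $c>0$ and every pairwise estimator, there is $\Gamma\in\mathcal G_0$ such that*

$$P_\Gamma\big\{\|\hat\Gamma-\Gamma\|_{\max}\le c\min(r_5,r_8),\ \hat\Gamma\succeq0\big\}<1-\delta .$$

*(b) Suppose that Assumption 1 holds, the noises are Gaussian, $x\le\min(p,n^{1/8})$, and $n$ is large. Then there is a pairwise estimator that, with probability at least $1-\delta$, is PSD and has max-norm error at most $C\min(r_5,r_8)$.*

**Remark 6.** All the rates are up to constants. We do not describe the window $c\sqrt n<p<C_0\sqrt n$, and we do not track the dependence of the lower bounds on the noise level. Theorems 4.1–4.3 are stated for pairwise estimators only.

## 5 Proofs

### 5.1 Preliminaries

Under $P_\Gamma$, the vector $Y(t_0)$ is pure noise, so we treat it as auxiliary randomness. The matrix $(\min(k,l)/n)_{1\le k,l\le n}$ has eigenvalues $1/a_k$, where

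$$a_k=4n\sin^2\frac{(2k-1)\pi}{4n+2}\ge\frac{4k^2}{9n}.\tag{5.1}$$

Rotate each record into the corresponding eigenbasis and rescale, as in Gloter and Jacod (2001). The data become independent vectors

$$y_k\sim N(0,\Gamma+a_kI),\qquad 1\le k\le n .$$

This invertible transformation acts on one asset at a time, so it preserves locality. We prove all lower bounds in this form.

**Lemma 5.1.** *There is $c_0>0$ with the following property. Let $P$ and $Q$ be nondegenerate centered Gaussian laws. Suppose that the eigenvalues $\mu_l$ of $\operatorname{Cov}_P^{-1}\operatorname{Cov}_Q-I$ satisfy $|\mu_l|\le1/4$ and $\sum_l\mu_l^2\le c_0x$. Then $P(F)\le\delta$ implies $Q(F)\le\delta^{2/3}$. The same holds after adjoining independent variables that have the same law under $P$ and $Q$.*

*Proof.* Direct integration gives

$$E_P(dQ/dP)^4=\prod_l(1+\mu_l)^{-3/2}(1-3\mu_l)^{-1/2}\le\exp\Big(C\sum_l\mu_l^2\Big).$$

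By Hölder's inequality, $Q(F)\le\delta^{3/4}e^{Cc_0x}\le\delta^{2/3}$ for small $c_0$. ∎

**Lemma 5.2.** *Let $F$ be a fixed $N\times p$ matrix with $N>p$, let $D$ be a fixed diagonal matrix, and let $\Xi$ have i.i.d. standard normal entries. With probability at least $1-\delta/4$,*

$$(F+\Xi D)^\top(F+\Xi D)\succeq\big(\sqrt{N-p}-\sqrt p-2\sqrt x\big)_+^2D^2 .$$

*Proof.* Project onto an $(N-p)$-dimensional subspace orthogonal to the columns of $F$. This bounds the left side from below by $D\Xi'^\top\Xi'D$, where $\Xi'$ is a standard Gaussian $(N-p)\times p$ matrix. Its smallest singular value is below $\sqrt{N-p}-\sqrt p-u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $u=2\sqrt x$. ∎

### 5.2 Proofs of Section 3

**Proposition 5.1.** *Under Assumption 1, let $\delta\le2/p$ and $m_*\in[x,\sqrt n]$. With probability at least $1-\delta/4$,*

$$\|G-\Gamma-\zeta\operatorname{diag}(\eta_i)\|_{\max}+\max_i|\hat\eta_i-\eta_i|\le C\sqrt{x/m}.$$

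**Proof of Proposition 5.1.** Let $\mathcal H_h$ be generated by $\mathcal F_{t_{hK}}$ and the noises up to time $t_{hK}$. Since $g_0=g_{2K}=0$, the noise part of $Z_i(h)$ is

$$\bar\varepsilon_i(h)=\sqrt m\sum_{l=1}^{2K}(g_{l-1}-g_l)\,\varepsilon_i(t_{hK+l}).$$

It is independent of $\mathcal H_h$, has variance $\zeta\eta_i\le5\nu$, and has a bounded fourth moment. Since $\sum_{l=0}^{2K-1}g_l^2=K$, the price part is a martingale increment with quadratic variation at most $\nu$. Hence $E\{Z_i^4(h)\mid\mathcal H_h\}\le C$.

Fix $i,j$ and define

$$V_h=m\sum_{l=0}^{2K-1}g_l^2\int_{t_{hK+l}}^{t_{hK+l+1}}\gamma_{ij}(t)\,dt,\qquad D_h=\psi_\tau\{Z_i(h)\}\psi_\tau\{Z_j(h)\}-V_h-\zeta\eta_i\mathbf 1(i=j).$$

We have $|V_h|\le\nu$. Without truncation, $D_h$ would have conditional mean zero by Itô's isometry. Using

$$|\psi_\tau(a)\psi_\tau(b)-ab|\le|ab|(a^2+b^2)/\tau^2,$$

we obtain

$$|E(D_h\mid\mathcal H_h)|\le C\tau^{-2},\qquad E(D_h^2\mid\mathcal H_h)\le C,\qquad|D_h|\le C\tau^2 .$$

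The variable $D_h$ is $\mathcal H_{h+2}$-measurable. Apply Bernstein's inequality for martingales (Freedman, 1975) separately to even and odd $h$. With probability at least $1-2e^{-5x}$,

$$\Big|\frac1m\sum_hD_h\Big|\le C\big(\tau^{-2}+\sqrt{x/m}+\tau^2x/m\big)\le C\sqrt{x/m}.$$

Because $g_l^2+g_{l+K}^2=1$, the squared weights add to one on all but at most $3K$ increments. Thus $|m^{-1}\sum_hV_h-\Gamma_{ij}|\le3\nu/m$. The number of windows is $m+O(1)$, so the bound for $G_{ij}$ follows.

For $\hat\eta_i$, split the increments by the parity of $k$, and condition on $\mathcal F_{t_k}$ and the noises strictly before $t_k$. The increment then has second moment $2\eta_i+O(1/n)$ and a bounded fourth moment. The same argument gives the error

$$C\big(\tau^{-2}+\sqrt{x/n}+\tau^2x/n\big)\le C\sqrt{x/m}.$$

A union bound finishes the proof, since $p\le2e^x$ and $e^x\ge100$. ∎

**Proof of Theorem 3.1.** Since $G\succeq0$, we have $\hat\Gamma^\xi\succeq-\xi I$. On the event in Proposition 5.1, the error is at most $C\sqrt{x/m}+(\zeta\nu-\xi)_+$. The first term is at most $Cr(\xi)$.

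For the second term, note that $\zeta\nu\le\max(5\nu r_5,\xi)$. It therefore vanishes if $\xi\ge5\nu r_5$. Otherwise it is at most $5\nu r_5\le Cr(\xi)$. ∎

**Proof of Theorem 3.2.** Call a triple of assets *spoiled* if some entry indexed within the triple uses all three records. An off-diagonal entry spoils at most $\ell$ triples, and a diagonal entry spoils at most $\binom\ell2$. Since

$$\binom p2\ell+p\binom\ell2\le\frac5{32}\,p(p-1)(p-2)<\binom p3,$$

some triple is not spoiled. Relabel it as $\{1,2,3\}$.

Suppose that the theorem fails, and put

$$\alpha=cr_5,\qquad \theta=2\alpha,\qquad J=\min(n,\lfloor3\sqrt{n\theta}\rfloor).$$

By (5.1), $a_k\ge4\theta$ for $k>J$. Let $\Gamma(\rho)$ equal the identity, except that the off-diagonal entries within the triple are $-\rho$. For $\rho\ge0$ its smallest eigenvalue is $1-2\rho$. We can therefore define a nondegenerate law $Q$ by taking independent vectors

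$$y_k\sim N\big(0,\ \Gamma(\tfrac12)+a_kI\big)\quad(k\le J),\qquad y_k\sim N\big(0,\ \Gamma(\tfrac12+\theta)+a_kI\big)\quad(k>J).$$

As $Q$ is equivalent to $P_I$, we have $\hat\Gamma\succeq0$ almost surely under $Q$.

Consider an entry $(i,j)$ within the triple. It ignores the record of some member $l\notin\{i,j\}$ of the triple. Let $\Gamma'\in\mathcal S$ give the other two members the correlation $-1/2-\theta$. Then $\Gamma'_{ij}=\Gamma_{ij}(\tfrac12+\theta)$.

After deleting record $l$, the laws $Q$ and $P_{\Gamma'}$ differ only in $J$ bivariate covariance matrices. Each changes by $\theta$ in spectral norm, and under $P_{\Gamma'}$ each is bounded below by $I/4$. In the notation of Lemma 5.1, we thus have $|\mu|\le4\theta$ and

$$\sum\mu^2\le32J\theta^2\le Cc^{5/2}x .$$

For small $c$, the lemma gives

$$Q\big\{|\hat\Gamma_{ij}-\Gamma_{ij}(\tfrac12+\theta)|>\alpha\big\}\le\delta^{2/3}<1/6 .$$

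There are six distinct entries. With positive $Q$-probability all six errors are at most $\alpha$, and then

$$0\le\sum_{i,j\le3}\hat\Gamma_{ij}\le-6\theta+9\alpha=-3\alpha .$$

This is a contradiction. ∎

### 5.3 Proofs of Section 4

We first fix a subfamily of $\mathcal G_\lambda$. Let $\mathcal A$ be the set of symmetric $4\times4$ matrices with

$$\|A-\operatorname{diag}(1,2,3,4)\|_{\max}\le1/20 .$$

Their eigenvalues are within $1/5$ of $1,2,3,4$.

For $p\ge p_0$, there is a $p\times4$ matrix $B$ with unit rows $b_i$ such that $BAB^\top+\lambda I\in\mathcal G_\lambda$ for all $A\in\mathcal A$, and

$$\sum_{i\ne j}\kappa_{ij}\le8p^2,\qquad \kappa_{ij}=(1-|b_i^\top b_j|)^{-1}.\tag{5.2}$$

To see this, draw the rows independently and uniformly from the unit sphere. Then $b_1^\top b_2$ has density $(2/\pi)\sqrt{1-u^2}$, so $E\kappa_{12}=2+4/\pi<4$. Hence (5.2) has probability at least $1/2$. Also $B^\top B/p\to I/4$ in probability, which gives the eigenvalue gaps. Fix such a $B$.

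Both high-dimensional lower bounds follow from the next inequality. Write $\varphi(y)=y-\log(1+y)$.

**Proposition 5.2.** *Let $\lambda\in\{0,1\}$, $\alpha>0$ and $\xi\ge0$. Suppose that $\hat\Gamma$ is pairwise and that the event*

$$\mathcal E=\{\|\hat\Gamma-\Gamma\|_{\max}\le\alpha,\ \operatorname{neg}(\hat\Gamma)\le\xi\}$$

*has $P_\Gamma$-probability at least $1-\delta$ for every $\Gamma\in\mathcal G_\lambda$. Let $\theta>0$, $0<\omega\le1/20$ and $J\in\{0,\dots,n\}$, and put*

$$s_k=\lambda+\theta\,\mathbf 1(k>J),\qquad\beta_k=\frac{s_k}{\lambda+a_k}.$$

*Assume that*

1. *$100J\omega^2\le c_0x$;*
2. *$a_k\ge2\theta$ for $k>J$;*
3. *$H:=\sum_k\varphi(-\beta_k)\le p/100$;*
4. *either $\xi=0$ or $\sum_k\beta_k\le p/8$.*

*Then, with $\bar\alpha=\alpha+(\lambda+\theta)/\sqrt p$ and a universal constant $C_1$,*

$$\theta\le C_1\{\xi+\bar\alpha(1+\theta/\omega)\}.$$

**Proof of Proposition 5.2.** We define a reference law and a law with a hidden negative direction. We then bound one quadratic form from below by positivity, and from above by the pairwise property.

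*Step 1: the two laws.* Draw $A$ uniformly from $\mathcal A$. Independently, draw $S$ uniformly from the symmetric $4\times4$ matrices with $\|S\|_{\max}\le\omega$. Given $(A,S)$, the law $P$ generates

$$y_k=Bf_k+\sqrt{\lambda+a_k}\,z_k,\qquad f_k\sim N\{0,A+S\,\mathbf 1(k\le J)\},\qquad z_k\sim N(0,I_p),$$

with all $f_k$ and $z_k$ independent. Set $\Gamma=BAB^\top+\lambda I$.

For $S=0$ the data have law $P_\Gamma$. The eigenvalues of $A^{-1}S$ are at most $5\omega$ in modulus. Condition 1 and Lemma 5.1, applied to the $f_k$ conditionally on $(A,S)$, therefore give

$$P(\mathcal E^c)\le\delta^{2/3}\le(2/p)^{2/3}.\tag{5.3}$$

Let $v$ be uniform on the unit sphere of $\ker B^\top$, which has dimension $d=p-4\ge p/2$. Let $\Pi$ be the projection onto this space. Then $Evv^\top=\Pi/d$. For every unit vector $u$, the even moments of $u^\top v$ are bounded by those of $N(0,1/d)$. In particular,

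$$E(u^\top v)^4\le3/d^2,\qquad E\exp\{d(u^\top v)^2/4\}\le\sqrt2.\tag{5.4}$$

Condition 2 gives $\beta_k<1$. Define $Q_v$ in the same way as $P$, except that $z_k\sim N(0,I-\beta_kvv^\top)$. Its density with respect to $P$ is

$$L_v=\Big\{\prod_k(1-\beta_k)^{-1/2}\Big\}e^{-v^\top Uv/2},\qquad U=\sum_k\frac{\beta_k}{1-\beta_k}z_kz_k^\top .$$

Let $Q$ be the joint law obtained by first drawing $v$. Write $E_v$ for integration over $v$ alone, and put

$$\bar L=E_vL_v,\qquad M=E_v(vv^\top L_v).$$

*Step 2: fourth moments.* Take independent copies $v_1,\dots,v_4$, with Gram matrix $I+O$. Gaussian integration gives

$$E_P\prod_{a=1}^4L_{v_a}=\prod_k\det(I+\beta_kO)^{-1/2}.$$

The eigenvalues $\mu$ of $O$ are at least $-1$ and sum to zero. The function $\varphi(y)/y^2=\int_0^1w(1+wy)^{-1}dw$ is decreasing, so $\varphi(\beta_k\mu)\le\mu^2\varphi(-\beta_k)$. It follows that

$$E_P\prod_{a=1}^4L_{v_a}\le\exp\big(H\|O\|_F^2/2\big)=\exp\Big\{H\sum_{a<b}(v_a^\top v_b)^2\Big\}.$$

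Condition 3 gives $12H\le d/4$. By Hölder's inequality over the six pairs and (5.4), the square of the right side has expectation at most $\sqrt2$. Hence $E_P\bar L^4\le C$.

Moreover, $\|M\|_F^4$ is the average over $v_1,\dots,v_4$ of $(v_1^\top v_2)^2(v_3^\top v_4)^2\prod_aL_{v_a}$. The Cauchy–Schwarz inequality and (5.4) give $E_P\|M\|_F^4\le Cp^{-2}$. Combining these two bounds with (5.3) by Hölder's inequality, we obtain

$$Q(\mathcal E^c)\le Cp^{-1/2},\qquad E_P\big(\|M\|_F\mathbf 1_{\mathcal E^c}\big)\le Cp^{-1}.\tag{5.5}$$

*Step 3: the spectral norm of $M$.* Suppose that $\sum_k\beta_k\le p/8$, so that $\sum_k\beta_k\le d/4$. We claim that

$$E_P\|M\|_2\le6/p.\tag{5.6}$$

In this step, use coordinates in an orthonormal eigenbasis of $\Pi U\Pi$ on $\ker B^\top$, with eigenvalues $w_a\ge0$. By symmetry, $M$ is diagonal in this basis. Rotation invariance gives

$$E_v\{(v_b\partial_a-v_a\partial_b)(v_av_bL_v)\}=0\qquad(a\ne b),$$

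that is,

$$E_v\{(v_a^2-v_b^2)L_v\}=(w_b-w_a)E_v(v_a^2v_b^2L_v).$$

Summing over $b$ yields

$$dM_{aa}-\bar L=E_v\{v_a^2(v^\top Uv-w_a)L_v\}\le\frac d2M_{aa}+E_v\{(v^\top Uv-d/2)_+L_v\}.$$

Therefore

$$E_P\|M\|_2\le\frac2d\big\{1+E_Q(v^\top Uv-d/2)_+\big\}.$$

Under $Q_v$, the variable $v^\top Uv$ is distributed as $\sum_k\beta_k\chi^2_k$, with independent $\chi_k^2$ on one degree of freedom. Its mean is at most $d/4$ and its variance is at most $d/2$. Since $(y-d/4)_+\le y^2/d$, the last expectation is at most $1/2$. This proves (5.6).

*Step 4: a lower bound from positivity.* Put $s=\lambda+\theta$ and $\Gamma^v=\Gamma-svv^\top$. Since $B^\top v=0$, we have $v^\top\Gamma^vv=-\theta$. Clip the errors entrywise:

$$R=\psi_{\bar\alpha}(\hat\Gamma-\Gamma),\qquad R^v=\psi_{\bar\alpha}(\hat\Gamma-\Gamma^v).$$

On $\mathcal E$, clipping changes entry $(i,j)$ of $\hat\Gamma-\Gamma^v$ by at most

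$$s(|v_iv_j|-p^{-1/2})_+\le s\sqrt p\,v_i^2v_j^2 .$$

Using $(\sum_i|v_i|^3)^2\le\sum_iv_i^4$, we obtain on $\mathcal E$

$$v^\top R^vv\ge\theta-v^\top\hat\Gamma_-v-s\sqrt p\sum_iv_i^4 .$$

By (5.4), the last term has expectation at most $12s/\sqrt p\le12\bar\alpha$. On $\mathcal E^c$, we use $v^\top R^vv\ge v^\top Rv$, which holds because $\psi_{\bar\alpha}$ is nondecreasing. Hence

$$E_Q(v^\top R^vv)\ge\theta-\theta Q(\mathcal E^c)-12\bar\alpha-E_P\{\operatorname{tr}(M\hat\Gamma_-)\mathbf 1_{\mathcal E}\}-E_P\{\|M\|_F\|R\|_F\mathbf 1_{\mathcal E^c}\}.$$

Now $\|R\|_F\le p\bar\alpha$. On $\mathcal E$ we also have $\operatorname{tr}(M\hat\Gamma_-)\le p\xi\|M\|_2$. By (5.5), (5.6) and Condition 4,

$$E_Q(v^\top R^vv)\ge\theta-6\xi-C\bar\alpha.\tag{5.7}$$

*Step 5: an upper bound from the pairwise property.* Fix $i\ne j$, and let $B_{ij}$ be the $2\times4$ matrix with rows $b_i$ and $b_j$. For symmetric $A'$ and $S'$, let $\Phi(A',S')$ be the expectation of $\psi_{\bar\alpha}(\hat\Gamma_{ij}-b_i^\top A'b_j)$ when the two records consist of independent centered Gaussian pairs with covariances

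$$B_{ij}\{A'+S'\mathbf 1(k\le J)\}B_{ij}^\top+(\lambda+a_k)I_2 .$$

Set $\Phi=0$ if one of these matrices is not PSD. This function is well defined because $\hat\Gamma$ is pairwise. We have $|\Phi|\le\bar\alpha$ and $E_PR_{ij}=E\Phi(A,S)$.

Let $q=B_{ij}^\top(B_{ij}B_{ij}^\top)^{-1}(v_i,v_j)^\top$. Then

$$B_{ij}q=(v_i,v_j)^\top,\qquad |q|^2\le\kappa_{ij}(v_i^2+v_j^2).$$

Passing from $P$ to $Q_v$ subtracts $s_kB_{ij}qq^\top B_{ij}^\top$ from the $k$-th covariance of the pair. Here $s_k=s-\theta\mathbf 1(k\le J)$. Also $\Gamma^v_{ij}=b_i^\top(A-sqq^\top)b_j$. Consequently,

$$E_{Q_v}R^v_{ij}=E\,\Phi(A-sqq^\top,\ S+\theta qq^\top).$$

For this pair, the hidden direction is thus exactly a translation of the prior.

The prior is uniform on a box in $\mathbb R^{20}$. Its total variation distance from a translate is at most the sum of the coordinate shifts, each divided by the corresponding side length. Since $s\le1+\theta$ and $\omega\le1/20$,

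$$|E_{Q_v}R^v_{ij}-E_PR_{ij}|\le C\bar\alpha(1+\theta/\omega)\,\kappa_{ij}(v_i^2+v_j^2).$$

Multiply by $v_iv_j$, average over $v$, and sum over $i\ne j$. By (5.4), $E\{|v_iv_j|(v_i^2+v_j^2)\}\le24/p^2$. Furthermore,

$$\sum_{i\ne j}|Ev_iv_j|\le\frac pd\|I-\Pi\|_F\le4 .$$

The diagonal entries contribute at most $\bar\alpha$. With (5.2), we conclude that

$$E_Q(v^\top R^vv)\le C\bar\alpha(1+\theta/\omega).$$

Together with (5.7), this proves the proposition. ∎

**Proof of Theorem 4.1.** Suppose that the assertion fails, and put $\alpha=c\,r(\xi)$ with $c\le1$. Then $\alpha\le cr_5\le c$, and

$$\alpha\ge c(2n)^{-1/4},\qquad\alpha^4(\alpha+\xi)\le c^4x^2/n .$$

Apply Proposition 5.2 with $\lambda=1$ and

$$\theta=4C_1(\alpha+\xi),\qquad\omega=8C_1\alpha,\qquad J=\min(n,\lfloor3\sqrt{n\theta}\rfloor).$$

Condition 2 follows from (5.1). Moreover,

$$J\omega^2\le C\{n\alpha^4(\alpha+\xi)\}^{1/2}\le Cc^2x .$$

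So Condition 1 and $\omega\le1/20$ hold for small $c$. Fix such a $c$.

Since $1+a_k-s_k\ge a_k/2$, we have $(1-\beta_k)^{-1}\le1+5(1+\theta)n/k^2$. Hence

$$H+\sum_k\beta_k=-\sum_k\log(1-\beta_k)\le\int_0^\infty\log\Big\{1+\frac{5(1+\theta)n}{y^2}\Big\}dy=\pi\sqrt{5(1+\theta)n}.$$

As $\theta\le8C_1$, Conditions 3 and 4 hold for large $C_0$. Increasing $C_0$ also gives $\bar\alpha\le2\alpha$. The proposition now yields

$$\theta\le C_1\xi+2C_1\alpha+\theta/4\le3\theta/4,$$

a contradiction. ∎

**Proof of Corollary 4.1.** Take $\delta=2/p$. The bound in (1.1) is at most $C'r_4$ for a fixed $C'$. Choose $\xi_0\in(0,1]$ so that $c(2\xi_0)^{-1/4}\ge C'$. For large $n$ we have $r_5\le\xi_0$, and so $c\,r(\xi_0)\ge C'r_4$.

By Theorem 4.1 and (1.1), there is $\Gamma\in\mathcal G_1$ for which the event

$$\{\|\hat\Gamma-\Gamma\|_{\max}\le C'r_4,\ \operatorname{neg}(\hat\Gamma)>\xi_0\}$$

has probability greater than $1/p$. On this event, for large $n$,

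$$\|\hat\Gamma_+-\Gamma\|_{\max}\ge p^{-1}\operatorname{tr}(\hat\Gamma_+-\Gamma)\ge\operatorname{neg}(\hat\Gamma)-C'r_4>\xi_0/2 .\qquad∎$$

**Proof of Theorem 4.2.** First, consider (a). Let $\alpha=cr_4$, and compare $A=\operatorname{diag}(1,2,3,4)$ with $A+3\alpha I$. The two values of $\Gamma_{11}$ differ by $3\alpha$, and $\hat\Gamma_{11}$ uses only the first record. For that record,

$$\sum_k\mu_k^2\le9\alpha^2\sum_k(1+a_k)^{-2}\le Cc^2x .$$

Suppose that (a) fails. For small $c$, Lemma 5.1 shows that, under the second law, $\hat\Gamma_{11}$ is within $\alpha$ of the first value with probability at least $1-\delta^{2/3}$. It is also within $\alpha$ of the second value with probability at least $1-\delta$. These events are disjoint, which is impossible.

Next, consider (b). The accuracy follows from Theorem 3.1, so it suffices to show that $G\succeq(\lambda/5)I$ with probability at least $1-3\delta/4$. Here $m\asymp K\asymp\sqrt n$ and $\tau^2\ge cn^{3/16}$.

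For even $h$, write $Z_i(h)=Z_i^\circ(h)+\sqrt\lambda\,\Xi_{hi}$, where $Z^\circ$ is built from $X^\circ$ and the noises. The $\Xi_{hi}$ are i.i.d. standard normal and independent of $Z^\circ$. Call $h$ *regular* if $\max_i|Z_i^\circ(h)|\le\tau/2$.

Given $\mathcal H_h$, the price part of $Z^\circ_i(h)$ is sub-Gaussian with a bounded parameter. The noise weights are at most $2K^{-1/2}$ in modulus. With probability at least $1-2\nu^2/K$, all $2K$ noises of asset $i$ in the window are at most $\sqrt K$ in modulus. After truncation at this level, the weighted noises are bounded by $2$, their total variance is at most $5\nu$, and their total mean is $O(1/K)$. Bernstein's inequality therefore gives

$$\Pr(h\text{ is not regular}\mid\mathcal H_h)\le p\,(2\nu^2/K+4e^{-c'\tau})\le1/100$$

for $p\le c\sqrt n$, small $c$ and large $n$.

By Azuma's inequality, at least $m/4$ even windows are regular, except with probability $e^{-c'm}\le\delta/4$. Also $\max_{h,i}|\Xi_{hi}|\le\tau/2$, except with probability $2pm\,e^{-\tau^2/8}\le\delta/4$. On these events, no truncation occurs in the regular windows.

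Conditionally on $Z^\circ$, apply Lemma 5.2 to the regular windows. The other windows contribute PSD terms to $G$. Except with a further probability $\delta/4$,

$$G\succeq\frac\lambda m\Big(\sqrt{m/4-p}-\sqrt p-2\sqrt x\Big)^2I\succeq\frac\lambda5I,$$

after decreasing $c$ if necessary. ∎

**Proof of Theorem 4.3.** First, consider (a). Suppose that it fails, and let $\alpha=c\min(r_5,r_8)$. Apply Proposition 5.2 with $\lambda=\xi=0$ and

$$\theta=\omega=8C_1\alpha,\qquad J=\min(n,\lfloor J_*\rfloor),\qquad J_*=\frac{c_0x}{100\,\theta^2}.$$

Conditions 1 and 4 hold, and $\omega\le1/20$ for small $c$. For $k>J$, (5.1) gives

$$a_k\ge\frac{4J_*^2}{9n}=c'\theta\Big(\frac{r_5}{\theta}\Big)^5\ge2\theta$$

for small $c$, which is Condition 2.

Thus $\beta_k\le1/2$ and $\varphi(-\beta_k)\le\beta_k^2$. Since $\beta_k=0$ for $k\le J$,

$$H\le C\theta^2n^2\sum_{k>J_*}k^{-4}\le C\theta^2n^2J_*^{-3}\le Cp\Big(\frac{\theta}{r_8}\Big)^8\le\frac p{100}$$

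for small $c$. Finally, $\bar\alpha\le2\alpha$ when $p_0\ge64C_1^2$. The proposition gives $\theta\le4C_1\alpha=\theta/2$, a contradiction.

Next, consider (b). Let $p_*=n^{2/5}x^{1/5}$, so that $r_8/r_5=(p/p_*)^{1/8}$. If $p\ge p_*/100$, use $\hat\Gamma^0$ and Theorem 3.1.

Otherwise take $m_*=x/r_8^2$. Since $x\le p$, we have $m_*\in[p_*,\sqrt n]$, and so $m\ge50p$. For a large constant $C_2$, define

$$\hat\Gamma=G-\zeta\operatorname{diag}(\hat\eta_i)+C_2r_8I .$$

This estimator is pairwise. On the event in Proposition 5.1, its error is at most $Cr_8$.

The $Z_i(h)$ are now sub-Gaussian with a bounded parameter, and $\tau^2\ge cn^{3/20}$. For large $n$, none of them is truncated, except with probability $\delta/4$.

Condition on $X$. Apply Lemma 5.2 with $D^2=\zeta\operatorname{diag}(\eta_i)$ to the even windows and to the odd windows. Each group has at least $(m-3)/2$ members. Except with a further probability $\delta/2$,

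$$G\succeq\big(1-C\sqrt{p/m}\big)\,\zeta\operatorname{diag}(\eta_i).$$

We have $\zeta\sqrt{p/m}\le5m_*^{3/2}\sqrt p/n=5r_8$. On the event in Proposition 5.1, we also have $\zeta\max_i|\hat\eta_i-\eta_i|\le Cr_8$. Hence $\hat\Gamma\succeq0$ for large $C_2$. ∎
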